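\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=2.3cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title[A short proof for generalized gap acceptance models]{A short proof of the service-time formula\\ for generalized gap acceptance models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper revisits the model of Abhishek, Boon and Mandjes for an unsignalized intersection, with Poisson traffic on the major road and batches of impatient, heterogeneous drivers on the minor road. Their main theorem gives the joint transform of a driver's service time and type, given the type of his predecessor. We give a short, self-contained proof under their assumptions of stability and limited gap reusability. So that every driver is served, the number of attempts is taken to be unlimited, or the last permitted attempt cannot fail. The proof rests on the observation that the lag a driver inherits enters his transform through only two exponentials. First, this turns the linear system for the first-attempt success probabilities into one scalar equation, which we solve. Secondly, the theory of queues with semi-Markovian service times is not needed: the empty-queue probabilities can be computed from a $2\times2$ matrix and one real root, whatever the number of driver types.
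\end{abstract}

\maketitle

\section{Introduction}

At a priority intersection, a driver on the minor road has to wait until the major stream offers enough room. Gap acceptance models describe this by a \emph{critical gap}, the least amount of free time for which the driver is prepared to go. The maneuver itself takes a shorter \emph{merging time}. The difference, called the \emph{lag}, is free time that the next driver inherits. When critical gaps depend on the driver and on how often he has been turned down, the lag makes successive service times dependent.

The queueing analysis of such intersections goes back to Tanner \cite{Tanner} and others. Much of the later work uses the single-server queue with exceptional first service \cite{Welch,Yeo}; see Daganzo \cite{Daganzo} and the unified treatment by Heidemann and Wegmann \cite{HW}. Impatience with random critical gaps, but without inherited lags, is studied in \cite{ABMN}. Abhishek, Boon and Mandjes \cite{ABM} combine impatience, driver profiles, merging times and batch arrivals. Their Theorem~1, which incorporates their Lemmas~1 and~2, determines the stationary service-time transform.

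The proof in \cite{ABM} is the only one known to us. Its final step, conditioning on whether the queue is empty, is short, and we keep it. We also keep the attempt-by-attempt factorization of \cite{ABM,ABMN}. The weight of that proof lies in two other places. With $R$ profiles, $M$ critical gaps per attempt and $N$ attempts, a long calculation leads to $MR$ linear equations for the first-attempt success probabilities. The stability criterion and the empty-queue probabilities are then taken from the theory of the M$^X$/SM2/1 queue \cite{ABBN,ABN}, which involves counting and locating the complex zeros of a determinant of order $NMR$.

In this paper we remove both. We assume throughout, as \cite{ABM} does, that the queue is stable and that no lag exceeds a first-attempt critical gap. The contributions are the following.
\begin{itemize}
\item First, a lag $y$ merely multiplies every first-attempt success probability by $e^{qy}$, where $q$ is the major flow rate. Hence the whole type distribution is fixed by one number, $\theta=\E[e^{qY}]$, with $Y$ the stationary lag. Computing $\theta$ replaces the long calculation. It also solves the linear system of \cite{ABM} explicitly and shows that the solution is unique.
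\item Secondly, the equations for the empty-queue probabilities are the balance equations of an irreducible Markov chain. Textbook facts show that they have exactly one probabilistic solution, which is all that the theorem needs.
\item Thirdly, as by-products, we reduce those equations to a $2\times2$ system, and we obtain an explicit capacity formula when the number of attempts is unlimited.
\end{itemize}
One point of interpretation has to be settled. In \cite{ABM} the number of attempts is cut off at a large $N$, and the fate of a driver who fails $N$ times is left open. We let drivers try indefinitely, or let the last attempt succeed with certainty. Remark~\ref{rem:N} explains why some such convention is necessary.

Section~\ref{sec:model} describes the model and Section~\ref{sec:queue} treats the queue length. Section~\ref{sec:cap} states and proves the theorem, and derives the capacity. Section~\ref{sec:num}, which the proof does not use, concerns numerical evaluation. Section~\ref{sec:disc} concludes.

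\section{Model description}\label{sec:model}

Vehicles pass on the major road as a Poisson process of rate $q>0$. Batches reach the minor road as a Poisson process of rate $\lambda>0$. Their sizes are distributed as $B\ge1$, with finite mean and generating function $B(z)$, and drivers are served in order of arrival. A driver has profile $r\in\{1,\dots,R\}$ with probability $p_r$. At attempt $i$ he then draws a critical gap $T_{(i,r)}$, which equals $u_{(i,k,r)}$ with probability $p_{(i,k,r)}$, for $k=1,\dots,M$. All these inputs are independent. Outcomes of probability zero are discarded.

A driver begins his first attempt once he has arrived and his predecessor has departed. An attempt begun at time $t$ with critical gap $u$ succeeds if no major vehicle passes during $(t,t+u)$. The driver then departs at time $t+\Delta_r$, where $0<\Delta_r\le u$. Otherwise the attempt fails when the next major vehicle passes, and a new attempt begins at that moment. The \emph{service time} runs from the start of the first attempt to the departure.

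A driver of profile $r$ who succeeds at attempt $i$ with critical gap $u_{(i,k,r)}$ has \emph{type} $a=(i,k,r)$. We abbreviate $u_{(i,k,r)}$ and $p_{(i,k,r)}$ to $u_a$ and $p_a$, and put
\[
\bar u_a=(u_a-\Delta_r)^+,\qquad\text{where } x^+=\max\{x,0\}.
\]
The attempt number ranges over $1\le i\le N$, with $2\le N\le\infty$. If $N<\infty$, the last attempt cannot fail: we set $u_{(N,k,r)}=0$, the only exception to $\Delta_r\le u$.

\begin{remark}\label{rem:N}
If $N$ is finite and all critical gaps are positive, a driver can fail $N$ times, so the type probabilities do not sum to one. Any finite table of critical gaps in \cite{ABM} is covered here by appending one forced attempt, or infinitely many ordinary ones. The formulas below are those of \cite{ABM}, with the sums over types including the appended attempts.
\end{remark}

The standing assumption of \cite{ABM}, in the form given in Remark~3 of that paper, is the following.

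\begin{assumption}[Limited gap reusability]\label{ass}
For every type $a$ we have $\bar u_a\le u_*:=\min_{k,r}u_{(1,k,r)}$.
\end{assumption}

In particular, all critical gaps are bounded by a constant $U$. Every attempt therefore succeeds with probability at least $e^{-qU}$ and adds at most $U$ to the service time. So, uniformly in the past, the number of attempts has a geometric tail and the mean service time is bounded. This also justifies the sums over types when $N=\infty$.

\section{Queue length analysis}\label{sec:queue}

In this section we show that the empty-queue probabilities are determined by a system of balance equations.

\subsection{Preliminaries}

Let $G^{(n)}$ be the service time of driver $n$, let $A_n$ be the number of arrivals during it, and let $X_n$ be the number of drivers he leaves behind. As in \cite{ABM}, $J_n$ is the type of driver $n-1$. Driver $n$ starts his service at time $\sigma_n$, with lag
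\begin{equation}\label{lag}
Y_n=\begin{cases}\bar u_{J_n}&\text{if }X_{n-1}\ge1,\\ (\bar u_{J_n}-I_n)^+&\text{if }X_{n-1}=0.\end{cases}
\end{equation}
Here $I_n$ is the idle time. It is exponential with rate $\lambda$ and independent of the past, and $I$ denotes a generic copy.

The major road is empty during $(\sigma_n,\sigma_n+Y_n)$, and no earlier driver has inspected it beyond $\sigma_n+Y_n$. This follows by induction. If driver $n$ accepts a gap $u$ at time $t$, then $t+u\ge\sigma_n+Y_n$: at a first attempt by Assumption~\ref{ass}, and at a later attempt because a major vehicle has passed since $\sigma_n$. Moreover, $\sigma_{n+1}+Y_{n+1}=\max\{\sigma_{n+1},t+u\}$.

By the strong Markov property, the major stream after $\sigma_n+Y_n$ is thus a fresh Poisson process. The past influences $(G^{(n)},J_{n+1})$ only through the lag, and we define
\[
\tilde G_b(s,y)=\E\big[e^{-sG^{(n)}}1_{\{J_{n+1}=b\}}\,\big|\,Y_n=y\big],\qquad s\ge0,\quad 0\le y\le u_*.
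\]

\subsection{The balance equations}

With $B_n$ the size of the batch that ends an idle period,
\begin{equation}\label{rec}
X_n=X_{n-1}-1+A_n+B_n1_{\{X_{n-1}=0\}}.
\end{equation}
Hence $(X_{n-1},J_n)$ is a Markov chain, which we start from a fixed state. We impose the stability condition of \cite{ABM},
\begin{equation}\label{stab}
\rho:=\lim_{n\to\infty}\E[A_n\mid X_{n-1}\ge1]<1.
\end{equation}
For $z\in[-1,1]$, put $s(z)=\lambda(1-B(z))$. Given $G^{(n)}$, the generating function of $A_n$ is $e^{-s(z)G^{(n)}}$. So, after a driver of type $a$, the transform $\E[z^{A_n}1_{\{J_{n+1}=b\}}]$ equals
\[
A_a^b(z)=\tilde G_b(s(z),\bar u_a)\qquad\text{or}\qquad A_a^{*b}(z)=\E\,\tilde G_b\big(s(z),(\bar u_a-I)^+\big),
\]
according as he leaves a non-empty or an empty queue.

\begin{proposition}\label{prop:bal}
Under Assumption~\ref{ass} and \eqref{stab}, the chain has a unique stationary distribution. If $(X,J)$ has this distribution, then the functions $f_b(z)=\E[z^X1_{\{J=b\}}]$ are the only power series with non-negative coefficients and $\sum_bf_b(1)=1$ that satisfy, for all types $b$,
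\begin{equation}\label{bal}
zf_b(z)-\sum_aA_a^b(z)f_a(z)=\sum_a\big(B(z)A_a^{*b}(z)-A_a^b(z)\big)f_a(0).
\end{equation}
\end{proposition}

\begin{proof}
We use two standard facts \cite[Chapter XV]{Feller}. An irreducible chain has at most one stationary distribution, and if it has none, the probability of being in any given state tends to zero.

Our chain is irreducible. Indeed, services of type $(1,1,r)$ are always possible, and each can raise the queue length arbitrarily far or lower it by one. After such a service any type of profile $r$ is possible, since $\bar u_{(1,1,r)}<u_{(1,1,r)}$.

Suppose there is no stationary distribution. The uniform tail bound on the attempt number then gives $\P(X_{n-1}=0)\to0$. By \eqref{rec} and the bound on mean service times, $\E X_n-\E X_{n-1}\to\rho-1<0$. This contradicts $X_n\ge0$.

Finally, by \eqref{rec}, one step of the chain maps a distribution with generating functions $(f_a)$ to the one with generating functions
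\[
\frac1z\sum_a\Big((f_a(z)-f_a(0))A_a^b(z)+B(z)f_a(0)A_a^{*b}(z)\Big).
\]
Thus \eqref{bal} says exactly that the distribution is stationary.
\end{proof}

System \eqref{bal} is Equation (3.8) of \cite{ABM}. From now on the queue is stationary, and $Y$ denotes the stationary lag. The limits $n\to\infty$ used in \cite{ABM} equal the stationary values whenever they exist.

\section{Capacity}\label{sec:cap}

In this section we prove the service-time formula, and then read off the capacity. For $a=(i,k,r)$, define $\pi_a$ and $\bar f_a$ by
\[
\P(J=a)=\pi_ap_ap_r,\qquad \bar f_a=\frac{f_a(0)}{\pi_ap_ap_r}.
\]

\begin{theorem}[{\cite[Theorem 1]{ABM}}]\label{thm}
In the model of Section~\ref{sec:model}, suppose that Assumption~\ref{ass} and \eqref{stab} hold. For all types $a,b$ and all $s\ge0$, the stationary transform $\tilde G_a^b(s)=\E[e^{-sG^{(n)}}1_{\{J_{n+1}=b\}}\mid J_n=a]$ is
\begin{equation}\label{main}
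\tilde G_a^b(s)=(1-\bar f_a)\,\tilde G_b(s,\bar u_a)+\bar f_a\left(\int_0^{\bar u_a}\lambda e^{-\lambda x}\tilde G_b(s,\bar u_a-x)\,{\rm d}x+e^{-\lambda\bar u_a}\tilde G_b(s,0)\right),
\end{equation}
where
\begin{itemize}
\item[$\circ$] $f_a(0)$ comes from the unique probabilistic solution of \eqref{bal}, and
\item[$\circ$] $\tilde G_b(s,y)$ and $\pi_a$ are given by Lemmas~\ref{lem:G} and~\ref{lem:pi} below.
\end{itemize}
\end{theorem}

\begin{proof}
Given $J_n=a$, the queue is empty with probability $\bar f_a$. Averaging $\tilde G_b(s,Y_n)$ over the two cases of \eqref{lag} gives \eqref{main}. The statement about $f_a(0)$ is Proposition~\ref{prop:bal}.
\end{proof}

We now prove the two lemmas, under the hypotheses of the theorem. For $b=(j,l,r)$, write
\[
h_{m,r}(s)=\E\big[e^{-(s+q)T_{(m,r)}}\big],\qquad
w_b(s)=p_rp_b\,e^{-s\Delta_r-qu_b}\Big(\frac q{s+q}\Big)^{j-1}\prod_{m=2}^{j-1}\big(1-h_{m,r}(s)\big),
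\]
where an empty product equals one.

\begin{lemma}\label{lem:G}
For $b=(j,l,r)$ and $0\le y\le u_*$,
\begin{equation}\label{two}
\tilde G_b(s,y)=\begin{cases}w_b(s)\,e^{qy}&\text{if }j=1,\\[1mm] w_b(s)\big(e^{-sy}-h_{1,r}(s)\,e^{qy}\big)&\text{if }j\ge2.\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
Consider one attempt with lag $y$ and critical gap $T\ge y$. The time $\tau$ until the next major vehicle has density $e^{qy}\,qe^{-qx}$ on $x>y$. Given $T=u$, the attempt therefore succeeds with probability $e^{qy}e^{-qu}$, and it then takes time $\Delta_r$. Failure contributes the factor
\[
\E\big[e^{-s\tau}1_{\{\tau<T\}}\big]=e^{qy}\,\E\int_y^Tqe^{-(s+q)x}\,{\rm d}x=\frac q{s+q}\Big(e^{-sy}-e^{qy}\,\E\big[e^{-(s+q)T}\big]\Big).
\]
Every attempt after the first starts afresh, with $y=0$. Multiplying the factors for $j-1$ failures and one success gives \eqref{two}.
\end{proof}

For the second lemma, put $h_r=h_{1,r}(0)$ and
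\begin{gather*}
\gamma_r=\sum_{i\ge2}\sum_kw_{(i,k,r)}(0)\,e^{q\bar u_{(i,k,r)}},\qquad
\kappa=\sum_r\big(p_re^{-q\Delta_r}-\gamma_rh_r\big),\\
\delta=\frac q{\lambda+q}\sum_af_a(0)\big(e^{q\bar u_a}-e^{-\lambda\bar u_a}\big).
\end{gather*}
Note that $\kappa<1$. To state the linear system of \cite{ABM}, for a first-attempt type $b$ we also put
\[
v_a^b=u_b-\bar u_a,\qquad c_{b,r}=e^{-qu_b}\gamma_r.
\]

\begin{lemma}\label{lem:pi}
We have
\begin{equation}\label{pi}
\pi_{(i,k,r)}=P_{(i,k,r)}\prod_{m=1}^{i-1}\Big(1-\sum_lp_{(m,l,r)}P_{(m,l,r)}\Big),
\end{equation}
where $P_{(i,k,r)}=e^{-qu_{(i,k,r)}}$ for $i\ge2$, and
\begin{equation}\label{theta}
P_{(1,k,r)}=\theta\,e^{-qu_{(1,k,r)}},\qquad \theta=\frac{\sum_r\gamma_r-\delta}{1-\kappa}.
\end{equation}
The numbers \eqref{theta} are the unique solution of the system, indexed by the first-attempt types $b$,
\begin{equation}\label{sys}
P_b+\sum_{a=(1,l,r)}\big(c_{b,r}-p_re^{-qv_a^b}\big)p_aP_a=\sum_rc_{b,r}+\frac q{\lambda+q}\sum_a\big(e^{-\lambda\bar u_a-qu_b}-e^{-qv_a^b}\big)f_a(0).
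\end{equation}
\end{lemma}

\begin{proof}
Define $\theta=\E[e^{qY}]$. Setting $s=0$ in \eqref{two} and averaging over $Y$ gives, for $b=(j,l,r)$,
\begin{equation}\label{types}
\P(J=b)=\begin{cases}w_b(0)\,\theta&\text{if }j=1,\\ w_b(0)\,(1-h_r\theta)&\text{if }j\ge2.\end{cases}
\end{equation}
This is \eqref{pi} with $P_{(1,k,r)}=\theta e^{-qu_{(1,k,r)}}$. To find $\theta$, we use the elementary integral
\begin{equation}\label{int}
(\lambda+c)\,\E\big[e^{c(u-I)^+}\big]=\lambda e^{cu}+ce^{-\lambda u},\qquad u\ge0,\quad c\in\mathbb R.
\end{equation}
With $c=q$, it shows that an idle period lowers the conditional mean of $e^{qY}$ from $e^{q\bar u_a}$ by the amount $\frac q{\lambda+q}(e^{q\bar u_a}-e^{-\lambda\bar u_a})$. Hence \eqref{lag} and \eqref{types} give
\begin{equation}\label{scalar}
\theta=\sum_a\P(J=a)\,e^{q\bar u_a}-\delta=\sum_r\Big(p_re^{-q\Delta_r}\theta+\gamma_r(1-h_r\theta)\Big)-\delta=\kappa\theta+\sum_r\gamma_r-\delta.
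\end{equation}
Since $\kappa<1$, this proves \eqref{theta}. Finally, multiplied by $e^{qu_b}$, equation \eqref{sys} reads
\[
e^{qu_b}P_b=\sum_{a=(1,l,r)}\big(p_re^{q\bar u_a}-\gamma_r\big)p_aP_a+\sum_r\gamma_r-\delta.
\]
The right-hand side does not depend on $b$, so every solution has the form $P_b=xe^{-qu_b}$. For such a vector the system becomes $x=\kappa x+\sum_r\gamma_r-\delta$, that is, $x=\theta$.
\end{proof}

This completes the proof of Theorem~\ref{thm}.

\begin{remark}
The two lemmas of \cite{ABM} are printed with positive and negative parts, which Assumption~\ref{ass} makes redundant. In their Lemma~1, replacing $(T_{(1,r)}-y)^+$ by $T_{(1,r)}-y$ gives \eqref{two}. In their system (4.10) we have $\hat v=v$ and $\check v=0$. Their coefficient $c_{(k,r_0,r)}$ is then our $c_{(1,k,r),r_0}$, and their coefficient of $f_a(0)$ is
\[
-e^{-qv_a^b}+\frac\lambda{\lambda+q}e^{-qv_a^b}+\frac q{\lambda+q}e^{-\lambda\bar u_a-qu_b}.
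\]
So their system is \eqref{sys}. Our solution of it is pure algebra, and remains valid if the sums are cut off at any finite number of attempts.
\end{remark}

The \emph{capacity} is the long-run departure rate of a minor road that is permanently queued. Let
\[
n_r=\sum_{i\ge2}\,\prod_{m=2}^{i-1}\big(1-h_{m,r}(0)\big)
\]
be the mean number of failures of a driver of profile $r$, given that his first attempt fails.

\begin{corollary}\label{cor}
If Assumption~\ref{ass} holds and $N=\infty$, the capacity is
\begin{equation}\label{cap}
C=\frac q{\sum_rp_rn_r(1-h_r\theta_0)},\qquad\text{where}\quad
\theta_0=\frac{\sum_rp_re^{-q\Delta_r}n_r}{1-\sum_rp_re^{-q\Delta_r}(1-h_rn_r)}.
\end{equation}
\end{corollary}

\begin{proof}
With a permanent queue the types form an irreducible Markov chain, which is positive recurrent by the uniform tail bound. Equations \eqref{types} and \eqref{scalar} hold with $\delta=0$. Since $\gamma_r=p_re^{-q\Delta_r}n_r$, they give $\theta=\theta_0$. By the ergodic theorem, the long-run number of failures per driver is the denominator of $C$. Every major vehicle ends exactly one failed attempt, so failures occur at rate $q$.
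\end{proof}

\section{Numerical evaluation}\label{sec:num}

Theorem~\ref{thm} characterizes $f_a(0)$ through \eqref{bal}. In this section we show how to compute it, and give an example of the capacity formula.

\subsection{The empty-queue probabilities}

Lemma~\ref{lem:G} says that $\tilde G_b(s,y)=\mathbf e_s(y)\,\mathbf w_b(s)$. Here $\mathbf e_s(y)=(e^{qy},e^{-sy})$, and for $b=(j,l,r)$,
\[
\mathbf w_b(s)=w_b(s)\begin{pmatrix}1\\0\end{pmatrix}\quad\text{if }j=1,\qquad
\mathbf w_b(s)=w_b(s)\begin{pmatrix}-h_{1,r}(s)\\1\end{pmatrix}\quad\text{if }j\ge2.
\]
Define the $2\times2$ matrix $K(s)=\sum_b\mathbf w_b(s)\,\mathbf e_s(\bar u_b)$. We remove the remaining unknown by evaluating at a root, a classical device used for two customer types in \cite[Section 3.2]{ABN}.

\begin{proposition}\label{prop:expl}
Under the hypotheses of Theorem~\ref{thm}, $K(s)$ has real eigenvalues for $s\ge0$. If $\mu(s)$ is the smaller one, the equation $z=\mu(s(z))$ has a root $z_0\in[-1,1)$. Put $s_0=s(z_0)$ and
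\[
\zeta=\frac{qs_0}{q+s_0}\left(\frac{K_{21}(s_0)}{K_{22}(s_0)-z_0}-1\right).
\]
Then, for $-1<z<1$ and with $s=s(z)$,
\begin{equation}\label{fexpl}
f_b(z)=\eta\,\big((1+s/q)\zeta+s,\ s\big)\,\big(K(s)-z\,\mathrm{Id}\big)^{-1}\,\mathbf w_b(s).
\end{equation}
The matrix is singular only at isolated points, where \eqref{fexpl} is read as a limit. The constant $\eta$ is fixed by $\sum_bf_b(z)\to1$ as $z\uparrow1$.
\end{proposition}

\begin{proof}
We first find the root. Let $W_r(s)=\sum_{j\ge2,\,l}w_{(j,l,r)}(s)\,e^{-s\bar u_{(j,l,r)}}$. Every driver eventually succeeds, so $W_r(0)=p_r$, and $W_r(s)<p_r$ for $s>0$. From the definition of $K$,
\[
K_{21}(s)>0,\qquad K_{12}(s)=\sum_rh_{1,r}(s)\big(p_r-W_r(s)\big),\qquad K_{22}(s)=\sum_rW_r(s).
\]
Thus $K_{12}K_{21}>0$ for $s>0$, while $K(0)$ is triangular with diagonal $(\kappa,1)$. The eigenvalues are therefore real, $\mu$ is continuous, $\mu(s)<K_{22}(s)$, and $\mu(0)=\kappa<1$.

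Also $\mu(s)\ge-1$. Indeed, if $K\mathbf v=\mu\mathbf v\ne0$, then $(\mathbf e_s(\bar u_a)\mathbf v)_a$ is a bounded non-zero eigenvector, with eigenvalue $\mu$, of the substochastic matrix $(\tilde G_b(s,\bar u_a))_{a,b}$. The intermediate value theorem now gives $z_0$.

Next, let $Q\ge1$ be the number of drivers present when a service starts, and put $\mathbf x(z)=\E[z^{Q-1}\mathbf e_s(Y)]$ with $s=s(z)$. By \eqref{rec}, $f_b(z)=\mathbf x(z)\mathbf w_b(s)$, and hence $\mathbf xK=\sum_af_a(z)\,\mathbf e_s(\bar u_a)$. By \eqref{lag},
\[
z\,\mathbf x=\sum_a\big(f_a(z)-f_a(0)\big)\mathbf e_s(\bar u_a)+B(z)\sum_af_a(0)\,\E\,\mathbf e_s\big((\bar u_a-I)^+\big).
\]
Subtract these two expressions, and use $B(z)=1-s/\lambda$ and \eqref{int} with $c=q$ and $c=-s$. This yields
\begin{equation}\label{small}
\mathbf x(z)\big(K(s)-z\,\mathrm{Id}\big)=\big((1+s/q)\delta+s\eta,\ s\eta\big),\qquad \eta:=\frac1\lambda\sum_af_a(0)\,e^{-\lambda\bar u_a}>0.
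\end{equation}
At $z=z_0$, multiplying by the eigenvector $(z_0-K_{22},K_{21})^{\top}$ annihilates the left-hand side. This gives $\delta=\zeta\eta$, and so \eqref{fexpl} holds wherever $D(z)=\det(K(s)-z\,\mathrm{Id})$ is non-zero.

Finally, multiplying \eqref{small} by $(-K_{12},K_{11}-z)^{\top}$ gives
\[
x_2(z)D(z)=-K_{12}\big((1+s/q)\delta+s\eta\big)-(z-K_{11})\,s\eta.
\]
This is negative for $z$ just below $1$, because $\delta\ge0$ and $K_{11}\to\kappa<1$. So $D$, which is analytic in the open unit disc, has only isolated zeros there.
\end{proof}

\subsection{Example}

Suppose that Assumption~\ref{ass} holds, that $N=\infty$, and that drivers do not become impatient, so the law of $T_{(i,r)}$ does not depend on $i$. Then $n_r=1/h_r$, and \eqref{cap} becomes
\[
\frac1C=\sum_rp_r\,\frac{1-e^{-q\Delta_r}}{q\,\E[e^{-qT_{(1,r)}}]}.
\]
For one profile with a constant critical gap $T$, this is the classical formula $C=qe^{-qT}/(1-e^{-q\Delta})$; see \cite{HW} for capacity formulas without impatience.

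For a numerical illustration, take the profiles of \cite[Example 1]{ABM} without impatience. Ninety percent of the drivers need $5$ or $6$ seconds, with probabilities $0.4$ and $0.6$, and have $\Delta_1=4$. The others need $8$ or $9$ seconds, with equal probabilities, and have $\Delta_2=5$. At $q=500$ vehicles per hour we find $h_1\approx0.4605$ and $h_2\approx0.3078$, so $C\approx502$ vehicles per hour.

\section{Discussion and concluding remarks}\label{sec:disc}

The model has many driver types, but a driver's transform depends on his lag $y$ only through $e^{qy}$ and $e^{-sy}$. At $s=0$ only the first of these varies, which is why a single scalar equation determines the type distribution. For general $s$ both are needed, which is why the queue is described by a $2\times2$ matrix.

The argument uses both the Poisson major stream and Assumption~\ref{ass}. When the assumption fails, one lag may serve several drivers and \eqref{lag} no longer holds. In that case the formulas are used in \cite{ABM} only as an approximation, and we make no claim about them. It would be interesting to know whether a similar reduction is possible under the Markov platooning of \cite{ABMN}.

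\end{document}
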